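# A Mixture Formula for Gallager's Function and Stability of Scheduled Communication over Less Noisy Broadcast Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask how much of the degradedness assumption is needed to compare the random coding exponents that fix the codeword lengths in scheduled broadcast communication. All alphabets are finite. We show that (i) for $0<\rho<1$, the quantity $1-e^{-E_0(\rho,P,W)}$ is an integral of Shannon mutual informations of the channel $W$ against an explicit positive measure that does not depend on $W$, (ii) for distinct $\sigma,\rho>-1$, the Rényi more capable order of index $1/(1+\sigma)$ implies that of index $1/(1+\rho)$ if and only if $\sigma<\rho\le1$, and (iii) the corresponding order with an auxiliary input coincides with the less noisy order if and only if $0\le\rho\le1$. We then consider the scheme of Sayee and Mukherji with a fixed $\rho\in(0,1]$ and at least two receivers, all of positive capacity. One broadcast channel has a stability region containing that of another, for all code ensembles and error tolerances, exactly when it is less noisy at every receiver.

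## I. INTRODUCTION

Superposition coding of randomly arriving messages over a degraded broadcast channel was studied by Sayee and Mukherji [1]. They obtain codeword lengths from an extension of Gallager's random coding bound [2], and these lengths determine the stability region of the queues. Degradedness enters through one inequality [1, Lemma 6.1]: Gallager's function $E_0$ for a layer of the code is smallest, among the receivers that decode the layer, at the intended receiver.

We ask for which broadcast channels this inequality holds, and which changes of channel can never reduce the stability region. The natural candidate is the less noisy order of Körner and Marton [3], which is strictly weaker than degradedness. Its definition, however, compares only the slopes of $E_0$ at $\rho=0$, whereas a finite codeword length requires a fixed $\rho>0$.

The less noisy order has been characterized by concavity [4], by the $\chi^2$-divergence [5], and by operator convex $f$-divergences [6]. The last result covers $\rho=1$, where $E_0$ is a function of Hellinger distances. Extremal values of $E_0$ for binary uniform inputs were found in [7] and [8]. Hirche [9] defined the Rényi more capable orders and studied them, one index at a time, for binary-input symmetric-output channels. He suggested general channels and auxiliary variables as further directions.

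Şaşoğlu [10] (see also [11, Proposition 8]) bounded the error probability of any code on a more capable channel in terms of its error probability on the weaker one. Together with ensemble tightness [12], this gives a different, asymptotic route to the implication with $\sigma=0$ in Theorem 5.1 below, though we have not seen that consequence stated.

Our main result is an exact single-letter identity. For $-1<\sigma<\rho<1$, it expresses a normalized Gallager function at $\rho$ as a positive mixture, over input distributions, of the same function at $\sigma$. Hence every homogeneous linear inequality among mutual informations that holds for all inputs passes to the whole interval $0\le\rho\le1$. With matching counterexamples, this determines all implications between the orders of [9] and answers both questions above.

The identity uses random averages with stable weights. For $\rho<0$ it is essentially Tsilevich's formula for Pitman–Yor means; see [13, eq. (22)]. For $\rho\ge0$, the range relevant to coding, the mixing measure is infinite and convergence depends on a cancellation. The same weighting of stable variables appears in the dislocation measure of the stable tree [14].

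Sections II and III describe the channel and queueing models. Section IV proves the mixture formula, and Section V derives the comparison theorems and shows that their ranges are exact. Section VI applies them to the stability region.

## II. THE INFORMATION-THEORETIC MODEL

All alphabets are finite and logarithms are natural. For a channel $W$, a distribution $P$ on its input alphabet $\mathcal X$, and $\rho>-1$, put

$$F_\rho(P,W)=e^{-E_0(\rho,P,W)}=\sum_y\Big(\sum_xP(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad G_\rho=\frac{1-F_\rho}{\rho}.$$

At $\rho=0$ we take the limit, which is the mutual information $G_0(P,W)=I(P,W)$. By Jensen's inequality $G_\rho\ge0$, with equality only if the rows of $W$ in the support of $P$ coincide.

For channels with the same input alphabet, write $W\succeq_\rho V$ if $G_\rho(P,W)\ge G_\rho(P,V)$ for all $P$. Sibson's information of order $\alpha=1/(1+\rho)$ equals $E_0/\rho$, an increasing function of $G_\rho$. Thus $\succeq_\rho$ is the $\alpha$-more capable order of [9], and $\succeq_0$ is the usual more capable order.

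A *prefix* is a channel $T$ from any finite alphabet to $\mathcal X$, and $TW$ denotes $T$ followed by $W$. We say that $W$ *dominates $V$ with factor* $\eta\ge0$ if

$$I(P,TV)\le\eta\,I(P,TW)\quad\text{for all }T\text{ and }P.$$

For $\eta=1$ this says that $W$ is *less noisy* than $V$.

For a strictly positive distribution $\pi$ on $\mathcal X$ and a vector $v$ with $\sum_xv_x=0$, let

$$\Lambda_W(\pi,v)=\sum_{y:\,\pi W(y)>0}\frac{(vW(y))^2}{\pi W(y)}.$$

Let $P_\pm$ be uniform on $\{-1,1\}$, and let $T_\theta(\cdot|u)=\pi+u\theta v$. Taylor expansion gives, for every $\rho>-1$,

$$G_\rho(P_\pm,T_\theta W)=\frac{\theta^2}{2(1+\rho)}\Lambda_W(\pi,v)+o(\theta^2).\tag{1}$$

The following criterion is that of [4] and [5], with the factor $\eta$ included.

*Lemma 2.1:* $W$ dominates $V$ with factor $\eta$ if and only if $\Lambda_V(\pi,v)\le\eta\Lambda_W(\pi,v)$ for all such $\pi$ and $v$.

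*Proof:* Necessity follows from (1) at $\rho=0$. Conversely, the second derivative of $I(\cdot,W)$ at $\pi$ in direction $v$ is $-\Lambda_W(\pi,v)$. So $f=\eta I(\cdot,W)-I(\cdot,V)$ is concave, and

$$\eta I(P,TW)-I(P,TV)=f(PT)-\sum_uP(u)f(T(\cdot|u))\ge0.\qquad∎$$

Now consider a broadcast channel with $J\ge2$ receivers and marginals $\mathbf W=(W_1,\dots,W_J)$. An *ensemble* of superposition codes is specified by a Markov chain $X_J\to\cdots\to X_1$, where $X_1$ is the channel input. Take $X_{J+1}$ to be constant. Let $P_{k,u}$ be the law of $X_k$ given $X_{k+1}=u$, and let $T_k$ be the channel from $X_k$ to $X_1$. For a fixed $\rho\in(0,1]$, the exponent of layer $k$ over a channel $W$ is

$$E_k(W)=-\ln\sum_u\Pr(X_{k+1}=u)\,F_\rho(P_{k,u},T_kW).$$

The number $E_k(W_j)$ is denoted $E_{o,X_k,Y_j}$ in [1]. The inequality stated there for degraded channels is

$$E_k(W_j)\ge E_k(W_k),\qquad1\le j\le k\le J.\tag{2}$$

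## III. THE QUEUEING MODEL

We use the model of [1]. Messages for receiver $j$ take one of $M_j\ge2$ values, arrive in i.i.d. batches of finite variance, and have error tolerance $p_{ej}\in(0,1)$. A schedule $s\in\mathbb Z_+^J$ puts $s_j$ messages for receiver $j$ into one codeword. For an integer $\mathsf K\ge1$, let $\mathcal S_{\mathsf K}$ be the set of schedules with $\sum_js_j\le\mathsf K$.

Receiver $j$ decodes layers $J,J-1,\dots,j$ in turn. At length $N$, its ensemble error probability is at most

$$\chi_j(s,N)=\sum_{k=j}^J\exp\big(\rho s_k\ln M_k-NE_k(W_j)\big)$$

[1, Theorem 2.2]. This bound involves only the marginal $W_j$, so it needs no ordering of the receivers. Let $N(s)$ be the least positive integer with $\chi_j(s,N)\le p_{ej}$ for all $j$, or $\infty$ if there is none. As in [1], layers with $s_k=0$ are included.

Suppose that all the exponents are positive. Comparing each sum with its largest term, as in [1, Lemma 2.2], gives

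$$\max_{j\le k}\frac{\rho s_k\ln M_k+\ln(1/p_{ej})}{E_k(W_j)}\le N(s)\le\max_{j\le k}\left\lceil\frac{\rho s_k\ln M_k+\ln(J/p_{ej})}{E_k(W_j)}\right\rceil,\tag{3}$$

where the maxima are over pairs $(j,k)$.

The *stability region* is

$$\mathcal R(\mathbf W)=\bigcup_p\Big\{\lambda\in\mathbb R_+^J:\lambda_j\le\sum_{s\in\mathcal S_{\mathsf K}}p(s)\frac{s_j}{N(s)}\text{ for all }j\Big\},$$

where $p$ ranges over distributions on $\mathcal S_{\mathsf K}$. By [1, Theorem 4.1 and Corollary 5.1], state-independent policies stabilize every mean arrival vector in its interior, and no stationary policy stabilizes a vector outside it. Stability here means positive recurrence with finite mean queue lengths. These queueing statements involve the channel only through $N(s)$. Our results concern this region, in which lengths are set by the random coding bound rather than by optimal codes.

## IV. A GENERAL MIXTURE FORMULA FOR GALLAGER'S FUNCTION

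Fix $-1<\sigma<\rho<1$ and an input distribution $P$, and put $\gamma=(1+\sigma)/(1+\rho)\in(0,1)$. Let $S_x$, $x\in\mathcal X$, be independent nonnegative stable random variables with

$$\mathbb Ee^{-tS_x}=e^{-P(x)t^\gamma},\qquad t\ge0.$$

Their sum $S$ is almost surely positive, so $Q(x)=S_x/S$ is a random input distribution.

*Theorem 4.1 (Mixture Formula):* For every channel $W$ on $\mathcal X$,

$$G_\rho(P,W)=\frac{\Gamma(1-\sigma)}{\Gamma(1-\rho)}\,\mathbb E\big[S^{1+\sigma}G_\sigma(Q,W)\big].\tag{4}$$

In particular, for $\sigma=0$ and $0<\rho<1$,

$$1-e^{-E_0(\rho,P,W)}=\frac{\rho}{\Gamma(1-\rho)}\,\mathbb E\big[S\,I(Q,W)\big].$$

*Proof:* Fix $z\in[0,1]^{\mathcal X}$ and put $m=(\sum_xP(x)z_x^\gamma)^{1/\gamma}$. For complex $r$ with positive real part, and with $0^r=0$, define

$$\Delta_r=\sum_xQ(x)z_x^r-\Big(\sum_xQ(x)z_x\Big)^r,\qquad\Psi(r)=\sum_xP(x)z_x^r-m^r.$$

We compute $\Phi(r)=\mathbb E[S^r\Delta_r]$ for small $r$ and then continue analytically.

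*Step 1: real $r\in(0,\gamma)$.* From $\mathbb Ee^{-tS}=e^{-t^\gamma}$ we obtain

$$\mathbb ES^r=\frac r{\Gamma(1-r)}\int_0^\infty(1-e^{-t^\gamma})\,t^{-r-1}dt=\frac{\Gamma(1-r/\gamma)}{\Gamma(1-r)}<\infty.$$

Laplace transforms show that $\sum_xz_xS_x$ has the law of $mS$. By independence,

$$\mathbb E[S_xe^{-tS}]=P(x)\gamma t^{\gamma-1}e^{-t^\gamma}=P(x)\,\mathbb E[Se^{-tS}].$$

Integrating against $t^{-r}dt/\Gamma(1-r)$ gives $\mathbb E[S^rQ(x)]=P(x)\,\mathbb ES^r$. Hence $\Phi(r)=\Psi(r)\,\mathbb ES^r$, which we write as

$$\Gamma(2-r)\,\frac{\Phi(r)}{r-1}=\Gamma(2-r/\gamma)\,\frac{\Psi(r)}{r/\gamma-1}.\tag{5}$$

*Step 2: $\Phi$ is holomorphic on the strip $0<\operatorname{Re}r<2\gamma$.* Let $b=\frac12\operatorname{Re}r$, so that $0<b<\gamma<1$. For $0\le u\le w\le1$,

$$|w^r-u^r|\le|r|\int_u^wt^{b-1}dt\le\frac{|r|}{b}(w-u)^b.$$

Let $x^*$ maximize $Q$, and put $\delta=1-Q(x^*)$. Then

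$$\Big|\sum_xQ(x)z_x^r-z_{x^*}^r\Big|\le2\delta,\qquad\Big|\sum_xQ(x)z_x-z_{x^*}\Big|\le\delta.$$

It follows that $|\Delta_r|\le(2+|r|/b)\,\delta^b$. Also $\delta\le1-\sum_xQ(x)^2$, so $S^2\delta\le\sum_{x\ne x'}S_xS_{x'}$. Therefore

$$|S^r\Delta_r|\le\Big(2+\frac{|r|}b\Big)\sum_{x\ne x'}S_x^bS_{x'}^b.$$

On a compact subset of the strip, the prefactor is bounded and $b\le b_1$ for some $b_1<\gamma$. Each summand is then at most $1+S_x^{b_1}S_{x'}^{b_1}$, which is integrable by independence and Step 1. Thus $\Phi$ is holomorphic and can be differentiated under the expectation.

*Step 3: evaluation.* Since $\Delta_1=0$ and $\Psi(\gamma)=0$, the singularities of (5) in the strip are removable. By the identity theorem, (5) holds throughout the strip. The point $r=1+\sigma=\gamma(1+\rho)$ lies in the strip because $\rho<1$.

Evaluate (5) at this point with $z_x=W(y|x)^{1/(1+\sigma)}$, and sum over $y$. The sums of $\Delta_r$ and $\Psi(r)$ are $1-F_\sigma(Q,W)$ and $1-F_\rho(P,W)$, and the denominators are $\sigma$ and $\rho$. This proves (4) when both are nonzero.

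If $\sigma=0$, the left quotient is $\Phi'(1)$, whose sum over $y$ is $\mathbb E[S\,I(Q,W)]$. If $\rho=0$, the right quotient is $\gamma\Psi'(\gamma)$, whose sum over $y$ is $I(P,W)$. ∎

The law of $(S,Q)$ does not depend on the channel, so the formula can be applied to several channels at once.

*Corollary 4.1:* Let $W_1,\dots,W_n$ have a common input alphabet, let $c_1,\dots,c_n$ be real, and let $-1<\sigma\le\rho\le1$. If $\sum_ic_iG_\sigma(P,W_i)\ge0$ for all $P$, then $\sum_ic_iG_\rho(P,W_i)\ge0$ for all $P$.

*Proof:* For $\sigma<\rho<1$, apply (4) to each channel and add. The case $\rho=1$ follows by continuity. ∎

For example, $G_\rho$ of a deterministic channel is the Tsallis entropy of order $1+\rho$ of its output. So every unconstrained homogeneous linear inequality for joint Shannon entropies, including those of non-Shannon type, holds for Tsallis entropies of each order in $[1,2]$.

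## V. COMPARISON OF EXPONENTS FOR MORE CAPABLE AND LESS NOISY CHANNELS

We first determine all implications between the orders $\succeq_\rho$.

*Theorem 5.1:* Let $\sigma,\rho>-1$ be distinct. The implication $W\succeq_\sigma V\Rightarrow W\succeq_\rho V$ holds for all pairs of finite channels if and only if $\sigma<\rho\le1$.

*Proof:* Sufficiency is Corollary 4.1. For necessity, define

$$g_\tau(t)=\int_t^1u^{\tau-1}du,\qquad H_\tau(P)=\sum_{x:\,P(x)>0}P(x)g_\tau(P(x)),\qquad c_\tau(V)=\sup_P\frac{G_\tau(P,V)}{H_\tau(P)},$$

where the supremum excludes point masses. An erasure channel $W$ that delivers its input with probability $c$ has $G_\tau(P,W)=cH_\tau(P)$. So $W\succeq_\tau V$ exactly when $c\ge c_\tau(V)$. It is therefore enough to find $V$ with $c_\sigma(V)<\min\{1,c_\rho(V)\}$ in each of the following cases.

*Case 1: $\rho<\sigma\le0$.* Let $V$ be binary symmetric with crossover probability $(1-\theta)/2$. Let $P=(1-p,p)$ and fix $\tau\in(-1,0]$. Each output contributes to $G_\tau$ one half of a Jensen gap, taken at the points $(1\pm\theta)^{1/(1+\tau)}$, of a function with second derivative $(1+\tau)z^{\tau-1}$. Hence, as $\theta\to0$,

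$$G_\tau(P,V)=\frac{2p(1-p)\theta^2}{1+\tau}(1+o(1))\quad\text{uniformly in }p\in(0,1).$$

The function $g_\tau(p)/(1-p)=\int_0^1(p+u(1-p))^{\tau-1}du$ is convex in $p$. Thus $H_\tau(P)/(p(1-p))$ is convex and symmetric about $p=1/2$, where it attains its minimum $4g_\tau(1/2)$. Consequently

$$c_\tau(V)\sim\frac{\theta^2}{2(1+\tau)g_\tau(1/2)}.$$

On $(-1,0]$, the logarithmic derivative of the denominator in $\tau$ is at least $1-\ln2>0$. So $c_\sigma(V)<c_\rho(V)<1$ for small $\theta$.

*Case 2: $\rho<\sigma$ and $\sigma>0$.* Let $V$ be binary symmetric with crossover probability $\epsilon\le1/2$, and put $\alpha=1/(1+\sigma)$. By symmetry take $P=(1-p,p)$ with $0<p\le1/2$. For $u\ge w\ge0$, Bernoulli's inequality gives

$$(u+w)^{1+\sigma}\ge u^{1+\sigma}+w^{1+\sigma}+\sigma u^\sigma w.$$

Apply this to one output, with $u=(1-p)(1-\epsilon)^\alpha\ge1/4$ and $w=p\epsilon^\alpha$. Apply superadditivity of $t^{1+\sigma}$ to the other output. The result is

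$$H_\sigma(P)-G_\sigma(P,V)\ge4^{-\sigma}p\,\epsilon^\alpha.$$

Since $H_\sigma(P)\le(1+\sigma)p/\sigma$, we obtain $1-c_\sigma(V)\ge\sigma4^{-\sigma}\epsilon^\alpha/(1+\sigma)$.

Now put $\beta=1/(1+\rho)>\alpha$. The uniform input has $F_\rho=2^{-\rho}(\epsilon^\beta+(1-\epsilon)^\beta)^{1+\rho}$ and $G_0=\ln2-O(\epsilon\ln(1/\epsilon))$. Hence

$$1-c_\rho(V)\le O\big(\epsilon^\beta+\epsilon\ln(1/\epsilon)\big)=o(\epsilon^\alpha),$$

and any sufficiently small $\epsilon$ works.

*Case 3: $\rho>\max\{\sigma,1\}$.* On an alphabet of $q$ letters, let $V$ output a subset $B$ chosen uniformly among those that contain the input. Then

$$G_\tau(P,V)=\sum_{x:\,P(x)>0}P(x)\,\mathbb E\big[g_\tau(P(B))\mid X=x\big].$$

Given $X=x$, with $p=P(x)$, the variable $P(B)$ lies in $[p,1]$ and has mean $(1+p)/2$.

If $\sigma\le1$, then $g_\sigma$ is convex and vanishes at $1$, so the conditional expectation is at most $g_\sigma(p)/2$. If $\sigma>1$, then $g_\sigma$ is concave, so the conditional expectation is at most

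$$g_\sigma\Big(\frac{1+p}2\Big)\le g_\sigma\Big(\frac12\Big)+g_\sigma(p)-g_\sigma\Big(\frac p2\Big)=(1-2^{-\sigma})g_\sigma(p).$$

Here we used that $(\frac{1+p}2,\frac p2)$ majorizes $(\frac12,p)$. In both cases $c_\sigma(V)\le1-2^{-\max\{\sigma,1\}}$.

For the uniform input and $q\to\infty$, $P(B)\to1/2$ in probability, so $G_\rho/H_\rho\to1-2^{-\rho}$. Any sufficiently large $q$ works. ∎

The orders $\succeq_\rho$ are thus all distinct. Once prefixes are allowed, those with $0\le\rho\le1$ become the same order.

*Theorem 5.2:* Fix $\rho\in(0,1]$ and $\eta\in[0,1]$. The following are equivalent.

(a) $W$ dominates $V$ with factor $\eta$.

(b) $G_\rho(P,TV)\le\eta\,G_\rho(P,TW)$ for all $T$ and $P$.

(c) $E_0(\rho,P,TV)\le\eta\,E_0(\rho,P,TW)$ for all $T$ and $P$.

*Proof:* Corollary 4.1 with $\sigma=0$, applied to $TW$ and $TV$, shows that (a) implies (b). Statement (b) says that

$$F_\rho(P,TV)\ge1-\eta+\eta F_\rho(P,TW).\tag{6}$$

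Since $1-\eta+\eta t\ge t^\eta$ for $t>0$, this gives (c). Finally, $E_0=\rho G_\rho+O(G_\rho^2)$ as $G_\rho\to0$. So (c) and (1) give $\Lambda_V\le\eta\Lambda_W$, and Lemma 2.1 gives (a). ∎

Taking $W$ noiseless shows that the strong data processing constant of a finite channel for Sibson's information, optimized over all inputs and prefixes, equals the Shannon constant at every order in $[1/2,1]$. The next theorem shows that the equivalence with the less noisy order goes no further.

*Theorem 5.3:* For every $\rho\in(-1,0)\cup(1,\infty)$, there are finite channels $W$ and $V$ such that $W$ is less noisy than $V$, but $G_\rho(P,W)<G_\rho(P,V)$ for the uniform input $P$.

*Proof:* Suppose first that $\rho>1$. On three letters, let $W$ erase with probability $1/2$, and let $V$ output a uniformly chosen letter different from the input. Then

$$\Lambda_W=\frac12\sum_x\frac{v_x^2}{\pi_x},\qquad\Lambda_V=\frac12\sum_x\frac{v_x^2}{1-\pi_x}.$$

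Since $v$ sums to zero, the Cauchy–Schwarz inequality gives, for each $x$,

$$2\Lambda_W\ge\frac{v_x^2}{\pi_x}+\frac{v_x^2}{1-\pi_x}=\frac{v_x^2}{\pi_x(1-\pi_x)}.$$

Multiplying by $\pi_x$ and summing gives $\Lambda_W\ge\Lambda_V$. So $W$ is less noisy than $V$. But strict convexity of $t^\rho$ gives

$$F_\rho(P,W)=\frac{1+3^{-\rho}}2>\Big(\frac23\Big)^\rho=F_\rho(P,V).$$

Now suppose that $-1<\rho<0$, and put $\beta=1/(1+\rho)>1$. For $t>0$ and $0\le p\le1$, let

$$f(t)=(1+t^\beta)^{1/\beta},\qquad k_p(t)=\frac{(t-1)^2}{1-p+pt}.$$

Let $\mathcal C$ be the convex cone of functions $\phi(t)=a+b(t-1)+\int k_p(t)\,\nu(dp)$, where $a,b$ are real and $\nu$ is a finite nonnegative measure on $[0,1]$.

Every $\phi\in\mathcal C$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$. If $f$ had such an extension, it would satisfy $f'/f=t^{\beta-1}/(1+t^\beta)$ there. This has residue $1/\beta$ at $t=e^{i\pi/\beta}$, whereas the residues of a logarithmic derivative are integers. Hence $f\notin\mathcal C$.

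For $\phi\in\mathcal C$ we have $a=\phi(1)$ and

$$\nu([0,1])\le4\big(\phi(1/2)+\phi(3/2)-2\phi(1)\big).$$

So the values at $1/2$, $1$ and $3/2$ bound $a$ and the mass of $\nu$, and then also $b$. By weak compactness, the restriction of $\mathcal C$ to any finite set containing these three points is closed. The restriction of $f$ to some such set $\{t_1,\dots,t_n\}$ must lie outside this closed cone. Otherwise, taking increasing finite sets with dense union and using compactness again would give $f\in\mathcal C$.

By separation, there are real numbers $c_i$ with

$$\sum_ic_i=\sum_ic_it_i=0,\qquad\sum_ic_ik_p(t_i)\ge0\ \text{ for all }p,\qquad\sum_ic_if(t_i)<0.$$

We build binary-input channels by listing their columns, that is, the pairs of probabilities of an output under inputs $0$ and $1$. For a small $\kappa>0$, give the column $\kappa|c_i|(1,t_i)$ to $W$ if $c_i>0$, and to $V$ if $c_i<0$. The two equalities above allow both matrices to be made stochastic by adding the same column.

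For $\pi=(1-p,p)$ and $v=(-1,1)$,

$$\Lambda_W-\Lambda_V=\kappa\sum_ic_ik_p(t_i)\ge0,$$

so $W$ is less noisy than $V$. On the other hand,

$$G_\rho(P,W)-G_\rho(P,V)=\frac{\kappa}{2^{1+\rho}|\rho|}\sum_ic_if(t_i)<0.\qquad∎$$

## VI. STABILITY REGION INTERPRETATION OF THE LESS NOISY ORDER

We now return to the broadcast model, with $\rho\in(0,1]$ fixed. Suppose that $W$ dominates $V$ with factor $\eta\le1$. Averaging (6) over $X_{k+1}$, and again using $1-\eta+\eta t\ge t^\eta$, gives

$$E_k(V)\le\eta\,E_k(W)\quad\text{for every ensemble and every layer }k.\tag{7}$$

*Theorem 6.1:* Fix $\rho\in(0,1]$. Inequality (2) holds for every ensemble if and only if $W_{k-1}$ is less noisy than $W_k$ for $2\le k\le J$.

*Proof:* Sufficiency follows from (7) and transitivity of the less noisy order.

For necessity, fix $k\ge2$. Make $X_{k+1},\dots,X_J$ constant and put $X_{k-1}=\cdots=X_1$. The law $P$ of $X_k$ and the prefix $T=T_k$ remain arbitrary, and (2) gives $E_0(\rho,P,TW_{k-1})\ge E_0(\rho,P,TW_k)$. Now apply Theorem 5.2 with $\eta=1$. ∎

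For such a channel and a common error tolerance, both maxima in (3) are attained with $j=k$. The bounds on codeword length then depend only on the exponents of the intended receivers, at every finite message size.

*Theorem 6.2 (Stability Interpretation):* Fix $J\ge2$, $\mathsf K\ge1$, $\rho\in(0,1]$ and the message alphabet sizes. Let $\mathbf W$ and $\mathbf V$ be broadcast channels on the same input alphabet, all of whose marginals have positive capacity. Then $\mathcal R(\mathbf V)\subseteq\mathcal R(\mathbf W)$ for every ensemble and every choice of error tolerances if and only if $W_j$ is less noisy than $V_j$ for every $j$.

*Proof:* If every $W_j$ is less noisy than $V_j$, then (7) gives $N_{\mathbf W}(s)\le N_{\mathbf V}(s)$ for all $s$. The inclusion follows.

Conversely, suppose that $W_i$ is not less noisy than $V_i$. By Lemma 2.1, there are $\pi$ and $v$ with

$$\Lambda_{W_i}(\pi,v)<\Lambda_{V_i}(\pi,v).$$

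A channel of positive capacity annihilates only a proper subspace of the zero-sum vectors. After perturbing $v$, we may therefore also assume that $\Lambda_W(\pi,v)>0$ for each of the $2J$ marginals $W$.

Choose the following ensemble. Let $X_J$ be a uniform sign, and let $X_{J-1}$ have conditional law $\pi+X_J\theta v$ on $\mathcal X$. Each later variable in the chain copies its predecessor with probability $1/2$, and otherwise is drawn afresh from $\pi$. Given $X_J$, the input $X_1$ then has law $\pi+X_J2^{2-J}\theta v$. By (1), each marginal $W$ satisfies

$$E_J(W)=\frac{\rho\,4^{2-J}\theta^2}{2(1+\rho)}\Lambda_W(\pi,v)+o(\theta^2).$$

For $k<J$, the laws $P_{k,u}$ have full support at $\theta=0$, and the rows of $T_kW$ are not all equal. So $E_k(W)$ has a positive limit as $\theta\to0$.

We can therefore fix a small $\theta>0$ for which all exponents are positive, layer $J$ has the smallest exponent on every marginal, and $E_J(W_i)<E_J(V_i)$. Let $p_{ei}\to0$ with the other tolerances fixed. By (3), each of the finitely many schedules satisfies

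$$N_{\mathbf W}(s)\sim\frac{\ln(1/p_{ei})}{E_J(W_i)},\qquad N_{\mathbf V}(s)\sim\frac{\ln(1/p_{ei})}{E_J(V_i)}.$$

Hence $N_{\mathbf W}(s)>N_{\mathbf V}(s)$ for every $s$ once $p_{ei}$ is small enough. The largest total arrival rate in a stability region is $\max_s\sum_js_j/N(s)$. It is strictly smaller for $\mathbf W$ than for $\mathbf V$, so the inclusion fails. ∎
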